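# A Critical Number of Local SGD Steps for Generalisation in Small-Step Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), clients take $K$ steps of SGD with learning rate $\gamma$ between aggregations. On heterogeneous quadratics, the resulting bias can be removed by decaying either $\gamma$ or $K$, and experiments have suggested that the two remedies generalise about equally well. We prove that for overparameterised models they can differ exponentially.

We first consider smooth losses with a non-degenerate manifold of minimisers, on which the gradient covariances are proportional to the Hessian. For small $\gamma K$, FedSGD started on this manifold moves towards sharper minimisers when $K$ exceeds an explicit value $K_c$, and towards flatter ones when $K<K_c$. The value $K_c$ does not depend on $\gamma$.

We then consider quadratically parameterised regression in dimension $d$, where clients label the same $n$ random inputs differently and the server learning rate is at most one. Decaying $K$ below $K_c$, with small constant $\gamma$, learns a non-negative $s$-sparse target from $O(s\log d)$ inputs in polynomially many rounds. With $K$ held above $K_c$ and $n\le cd$, every non-increasing schedule of $\gamma$ has test error bounded below by a constant, for as long as a local step-size condition holds. This lower bound covers isotropic features with a unit-norm initial predictor, and features on two separated scales at every initialisation scale. Small Robbins–Monro schedules satisfy the condition forever with high probability, and fail to generalise although they minimise the true training loss.

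## 1 Introduction

Federated Averaging (McMahan et al., 2017) reduces communication by letting each client take several SGD steps before the server combines the results. FedSGD (Reddi et al., 2020) adds a server learning rate. When client data are heterogeneous, the local steps change the solution that these algorithms approach. Charles & Konečný (2020) quantified this for quadratics and corrected it by decaying $\gamma$.

The starting point of this paper is *Faster Federated Learning with Decaying Number of Local SGD Steps* (Anonymous), which proposes decaying $K$ and analyses that scheme on quadratics. Its experiments go beyond its theory. On two datasets, larger $K$ gave lower training error but worse test accuracy. On a third, decaying $K$ improved test performance and decaying $\gamma$ did not. This raises a question that strongly convex analysis cannot answer: *is decaying $K$ only a cheaper substitute for decaying $\gamma$, or does it select a different model?*

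Later work treats related questions. Mills et al. (2023) choose $K$ to reduce running time. Zhu et al. (2024) show that local gradient descent on separable linear classification has the same implicit bias as centralised training. Caldarola et al. (2022) link poor generalisation in heterogeneous FL to sharp minima experimentally. Lim et al. (2025) expand one round to second order, identify a term that increases the dispersion of client gradients, and argue that it favours sharp minima. That term is one of the two effects in our analysis. Their expansion describes short-term behaviour, and gives neither a long-run limit nor a bound on test error.

The other effect is known from centralised training. Label-noise SGD decreases the trace of the Hessian along a manifold of minimisers (Blanc et al., 2020; Li et al., 2022). It recovers sparse targets from $\tilde O(s^2)$ samples in polynomial time (HaoChen et al., 2021), and from $O(s\log d)$ samples in the limit of vanishing step size (Li et al., 2022). Gu et al. (2023) show that local steps *strengthen* this flattening when all clients share one distribution.

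We show that heterogeneity can reverse the flattening, and we locate the reversal exactly. Our contributions are:

1. A small-step limit for arbitrary schedules of $K$ and both learning rates, under a label-noise covariance assumption. The model depends on the schedule through one signed sum, whose terms change sign at $K_c$ (Theorem 1).
2. An $\Omega(d)$ lower bound on the number of inputs needed in a sparse regression problem when $K>K_c$. It allows any non-increasing $\gamma K$ and any number of rounds, subject to a local step-size condition and a server learning rate of at most one (Theorem 2 and Corollary 1).
3. An $O(s\log d)$ upper bound on the same problem, with small constant $\gamma$ and polynomially many rounds, when $K$ decays below $K_c$ (Theorem 3).

To our knowledge, this is the first proved separation in generalisation between the two decay schemes.

## 2 FedSGD with a Critical Number of Local SGD Steps

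### 2.1 The FedSGD Algorithm

Let $f(x;z)$ be the loss of model $x\in\mathbb R^d$ on minibatch $z$. Client $i\sim\mathcal P$ draws minibatches from $\mathcal D_i$. Its loss is $f_i(x)=\mathbb E_{z\sim\mathcal D_i}f(x;z)$, and the true loss is $f=\mathbb E_i f_i$.

In round $t=0,1,\dots$, the server samples $M$ clients independently from $\mathcal P$. Each starts at $x_t$ and takes $K_t$ SGD steps of size $\gamma_t$ on independently drawn minibatches. If $\bar x_t$ is the mean of the returned models, then

$$x_{t+1}=x_t+\eta_t(\bar x_t-x_t).$$

A schedule is *adaptive* if $(K_t,\gamma_t,\eta_t)$ may depend on everything before round $t$. We write

$$\tau_t=\gamma_tK_t,\qquad S_t=\sum_{l<t}\eta_l\tau_l^2 .$$

### 2.2 Analysis of FedSGD on a Manifold of Minimisers

**Assumption 1** *There are finitely many minibatch losses, all $C^\infty$. The set $\Gamma$ is a smooth embedded manifold of global minimisers of $f$, on which $H=\nabla^2f$ has rank equal to the codimension of $\Gamma$. For constants $\rho>0$ and $m\ge1$, at every point of $\Gamma$,*

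$$\mathbb E_i[\nabla f_i\nabla f_i^\top]=\rho H,\qquad \mathbb E_{i,z}[\nabla f(\cdot\,;z)\nabla f(\cdot\,;z)^\top]=m\rho H. \tag{1}$$

Equation 1 is the federated form of the label-noise condition of Li et al. (2022). For example, take any smooth model with squared loss that fits $n$ labels with linearly independent output gradients. Let clients perturb the labels by a finitely supported, centred, isotropic random vector. Then Equation 1 holds with $m=1$ for full-batch steps, and with $m=1+(n-1)/B$ for minibatches of size $B$ drawn with replacement.

Define

$$b(K,\eta)=K-1-\frac{\eta\,(K-1+m)}{M},\qquad h_t=\sum_{l<t}\eta_l\gamma_l^2K_l\,b(K_l,\eta_l). \tag{2}$$

For $\eta<M$, the sign of $b(K,\eta)$ is the sign of $K-K_c$, where

$$K_c(\eta)=1+\frac{\eta m}{M-\eta}. \tag{3}$$

We measure sharpness by $\operatorname{tr}H$, and write $\nabla_\Gamma$ for the gradient along $\Gamma$.

**Theorem 1** *Let Assumption 1 hold and let $x_0\in\Gamma$. Let $\chi:J\to\Gamma$ solve*

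$$\chi'(h)=\frac\rho4\,\nabla_\Gamma\operatorname{tr}H(\chi(h)),\qquad \chi(0)=x_0,$$

*on a compact interval $J\ni0$. For all $S,\bar\eta,\varepsilon>0$ there is $\bar\tau>0$ with the following property. For any $T$, and any adaptive schedule satisfying $\tau_t\le\bar\tau$, $\eta_t\le\bar\eta$, $S_t\le S$ and $h_t\in J$ for $t\le T$,*

$$\Pr\Big[\max_{t\le T}\|x_t-\chi(h_t)\|>\varepsilon\Big]\le\varepsilon .$$

All proofs are in Appendix A. In this regime, every schedule moves along the same curve. Rounds with $K>K_c$ ascend the sharpness, and rounds with $K<K_c$ travel the curve in the opposite direction. The client learning rate sets only the speed. Decaying $\gamma$ therefore keeps the sharpening that has already occurred, whereas decaying $K$ can undo it. Equation 2 also shows that a sufficiently large server learning rate reverses the direction, and that decaying $\eta$ lowers $K_c$.

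## 3 Illustrative Example

Consider two equally likely clients with full-batch losses $\frac12(x_1x_2-1\pm1)^2$, where subscripts denote coordinates. The positive branch of $x_1x_2=1$ satisfies Assumption 1 with $\rho=m=1$.

Let $I=x_1^2-x_2^2$. On $\Gamma$, the sharpness is $x_1^2+x_2^2=\sqrt{4+I^2}$. Since $\nabla I$ is tangent to $\Gamma$, the flow of Theorem 1 satisfies $dI/dh=\frac14\langle2x,\nabla I\rangle=I$. The limiting sharpness after $t$ rounds is therefore

$$\sqrt{4+I_0^2e^{2h_t}}.$$

Take $M=10$ and $\eta=1$, so that $K_c=10/9$. One round changes $h_t$ by $80\gamma^2$ if $K=10$, by $1.6\gamma^2$ if $K=2$, and by $-0.1\gamma^2$ if $K=1$. With $K\ge2$, no schedule of $\gamma$ moves the limit towards the flattest minimiser $(1,1)$. With $K=1$ it does move there, but 800 rounds are needed to undo one round with $K=10$ at the same $\gamma$.

## 4 Generalisation in Sparse Regression

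Sharpness alone does not determine test error. We now prove non-asymptotic bounds on test error in a federated version of the model studied by HaoChen et al. (2021). Throughout this section, $c$ and $C$ are sufficiently small and sufficiently large absolute constants.

### 4.1 Setup

**Features -** Let $d$ be even and $\sigma\in(0,1]$. Feature $j$ has scale $\sigma_j=\sigma$ for $j\le d/2$, and $\sigma_j=1$ otherwise, so $\sigma=1$ is the isotropic case. The $n$ training inputs are the rows of $A=\tilde A\operatorname{diag}(\sigma_j)$, where $\tilde A$ has independent uniform $\pm1$ entries.

**Clients -** The target $\beta^*\ge0$ is supported on at most $s$ of the first $d/2$ features, and $\sigma\|\beta^*\|_2=1$. A client holds the labels $A\beta^*+\xi$. Its perturbation $\xi\in\{\pm1\}^n$ has a fixed distribution over clients, with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I$.

**Model -** The predictor is $\beta=x\odot x$. All coordinates of $x_0$ equal $\sqrt\alpha$, where $\alpha>0$. The minibatch loss is

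$$\frac14\sum_{a=1}^np_a(r_a-\xi_a)^2,\qquad r=A(\beta-\beta^*).$$

Here $p$ is the empirical distribution of $B$ indices drawn with replacement, or the uniform distribution for full-batch steps. Thus $\mathbb Ep_a=1/n$ and $\mathbb Ep_a^2=m/n^2$, with $m$ as in Section 2.2.

**Metrics -** Put $R^2=\|r\|_2^2/n=4(f-\min f)$. The test error on a fresh input is

$$\mathcal E(x)=\sum_j\sigma_j^2(\beta_j-\beta_j^*)^2 .$$

The zero predictor has test error 1. We also use

$$\Lambda=1+\|\beta\|_1+\|\beta^*\|_1,\qquad D=\sum_j\Big(\beta_j-\beta_j^*+\beta_j^*\log\frac{\beta_j^*}{\beta_j}\Big)\ge0 .$$

A subscript $t$ denotes evaluation at $x_t$. Every minibatch Hessian at $x$ has norm at most $3\Lambda$, so a bound on $\gamma K\Lambda$ is a local version of the usual step-size condition for FedSGD.

### 4.2 Results

**Theorem 2** *Let $n\le cd$, $\delta\in(0,1]$ and $0<\theta\le c\delta/n$. Consider any adaptive schedule such that $\tau_t$ is non-increasing and*

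$$\eta_t\le1,\qquad b(K_t,\eta_t)\ge\delta K_t,\qquad \tau_0D_0\le\theta .$$

*Let $T_\theta$ be the first round with $\tau_t\Lambda_t>\theta$, or $\infty$ if there is none. With probability at least $1-e^{-cd}-(s+1)e^{-1/(4\theta)}$, the following hold simultaneously for all rounds $t\le T_\theta$.*

*(a) For any $\sigma$,*

$$\mathcal E(x_t)\ge\frac{d\alpha^2}{100}\exp\Big(\frac{\delta S_t}{2n}\Big).$$

*(b) If $\sigma\le1/(8\sqrt n)$, then $\mathcal E(x_t)\ge1/2$, whatever the value of $\alpha$.*

Any constant $K>K_c(1)$ satisfies the condition on $b$, with $\delta=b(K,1)/K$. For full-batch steps and $M\ge3$, every schedule with $K_t\ge2$ satisfies it with $\delta=1/6$.

For a unit-norm initial predictor, $\alpha=d^{-1/2}$, part (a) gives test error at least $1/100$. Smaller $\alpha$ weakens this bound, although the bound then grows exponentially in $S_t$. Part (b) gives a problem on which tuning $\alpha$ does not help. The choice $\sigma=d^{-1/2}$ meets its requirement for all $n\le cd$.

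For standard decay schedules, the stopping time can be removed.

**Corollary 1** *In Theorem 2, let the schedule be deterministic with $S_\infty<\infty$. Let $\varepsilon\in(0,1)$ and*

$$\tau_0\le\frac{\varepsilon\,\theta\,e^{-CS_\infty}}{1+2D_0+3\|\beta^*\|_1}.$$

*Outside a further event of probability $\varepsilon$, we have $T_\theta=\infty$. If also $\sum_t\eta_t\tau_t=\infty$, then $f(x_t)\to\min f$ outside the same event.*

This covers $\eta_t=1$, constant $K>K_c(1)$ and $\gamma_t=\gamma_0(1+t)^{-a}$, for $1/2<a\le1$ and small $\gamma_0$. Such a schedule does minimise the true loss, as it was designed to. Nevertheless, the lower bounds of Theorem 2 apply to every one of its iterates.

**Theorem 3** *Let $Cs\log d\le n\le cd$, $\varepsilon\in(0,1)$, $\delta>0$ and $Q\ge1$. Use constant learning rates $\gamma$ and $\eta\le1$, and any deterministic schedule $K_t\le K_0$ such that*

$$b(K_t,\eta)\le-\delta\quad\text{for all }t\ge T_0,\qquad\text{where }T_0\le Q/(\gamma K_0)^2 .$$

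*There are $P_1,P_2$, independent of $\gamma$ and bounded by fixed polynomials in*

$$d,\ K_0,\ e^Q,\ \alpha,\ 1/\alpha,\ 1/\sigma,\ 1/\eta,\ 1/\delta,\ 1/\varepsilon,$$

*such that the following holds. If $\gamma\le1/P_2$ and $T=\lceil P_1/\gamma^2\rceil$, then with probability at least $1-\varepsilon-3e^{-cn}$,*

$$\mathcal E(x_T)\le\varepsilon\qquad\text{and}\qquad\max_{t\le T}\Lambda_t\le P_2 .$$

Since $b(1,\eta)=-\eta m/M$, decaying $K$ to 1 always meets the condition on $b$. In particular, for small enough $\gamma$ the theorem covers the geometric schedule $K_t=\lceil K_0d_K^t\rceil$, $0<d_K<1$, of Anonymous. The parameter $Q$ allows a long initial phase with large $K$, whose effect is then undone. The bound on $\Lambda_t$ shows that, for small $\gamma$, the successful run also obeys the step-size condition of Theorem 2.

Table 1 compares the two schemes on one problem.

**Table 1:** Results for $s=1$, $\sigma=d^{-1/2}$, $\eta=1$, $M\ge2$, any $\alpha>0$ and any initial $K_0>K_c(1)$, under the step-size conditions above.

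| Scheme | Number of inputs | Test error, with high probability |
|---|---|---|
| Decaying $\gamma$, constant $K$ | any $n\le cd$ | at least $1/2$ |
| Decaying $K$ below $K_c$, constant $\gamma$ | any $C\log d\le n\le cd$ | at most $\varepsilon$ |

## 5 Conclusion

Decaying $\gamma$ and decaying $K$ both remove the bias of FedSGD on quadratics, but they can select very different minimisers of an overparameterised loss. Under label heterogeneity and small steps, the direction of selection is set by the sign of $K-K_c$. In sparse regression, this separates $O(s\log d)$ inputs from $\Omega(d)$.

Our statistical results assume shared inputs with conflicting labels. The step-size condition in Theorem 2 is stricter than the usual one by a factor $\delta/n$, and we have not optimised the polynomials in Theorem 3. We make no claim about large $\gamma K$, where higher-order terms matter and sharpness can behave differently (Gu et al., 2023; Lim et al., 2025; Khandelwal et al., 2026).

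## References

Anonymous. Faster federated learning with decaying number of local SGD steps. Manuscript under double-blind review.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. *COLT*, 2020.

D. Caldarola, B. Caputo, and M. Ciccone. Improving generalization in federated learning by seeking flat minima. arXiv:2203.11834, 2022.

Z. Charles and J. Konečný. On the outsized importance of learning rates in local update methods. arXiv:2007.00878, 2020.

K. J. Falconer. Differentiation of the limit mapping in a dynamical system. *Journal of the London Mathematical Society*, 1983.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

X. Gu, K. Lyu, L. Huang, and S. Arora. Why (and when) does Local SGD generalize better than SGD? *ICLR*, 2023.

J. Z. HaoChen, C. Wei, J. D. Lee, and T. Ma. Shape matters: Understanding the implicit bias of the noise covariance. *COLT*, 2021.

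G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 1991.

A. Khandelwal, M. Crawshaw, and M. Liu. How edge of stability hinders SCAFFOLD in federated optimization. arXiv:2608.25873, 2026.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

J. Lim, S. Kim, and S.-M. Moon. Convergence analysis of federated learning methods using backward error analysis. arXiv:2503.03139, 2025.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

J. Mills, J. Hu, and G. Min. Faster federated learning with decaying number of local SGD steps. arXiv:2305.09628, 2023.

S. Pesme, L. Pillaud-Vivien, and N. Flammarion. Implicit bias of SGD for diagonal linear networks: a provable benefit of stochasticity. *NeurIPS*, 2021.

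L. Pillaud-Vivien, J. Reygner, and N. Flammarion. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. *COLT*, 2022.

S. Reddi et al. Adaptive federated optimization. arXiv:2003.00295, 2020.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Zhu, H. Vardhan, and A. Mazumdar. Effectiveness of distributed gradient descent with local steps for overparameterized models. arXiv:2412.07971, 2024.

## Appendix A Proof of Theorems

In statements about one round, we omit $t$, mark the next iterate by a superscript $+$, and condition expectations on the past.

### A.1 Theorem 1

We use the limit-map method of Katzenberger (1991) and Li et al. (2022). Let $\Phi(x)$ be the limit of the gradient flow of $f$ started at $x$. Under Assumption 1, $\Phi$ is a smooth map from an open neighbourhood of $\Gamma$ to $\Gamma$ (Falconer, 1983; see Li et al., 2022 and Gu et al., 2023 for this setting). It satisfies $\partial\Phi\,\nabla f=0$. On $\Gamma$, it is the identity and $\partial\Phi$ is the orthogonal projection onto the tangent space $\ker H$.

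Put $F=f-\min f$ and $V=\partial\Phi\,\nabla\operatorname{tr}H$, so that $V=\nabla_\Gamma\operatorname{tr}H$ on $\Gamma$. By the rank assumption and compactness, there is $r_0>0$ such that the closed $2r_0$-neighbourhood of $\chi(J)$ lies in the domain of $\Phi$, and on this neighbourhood

$$cF\le\|\nabla f\|^2\le CF,\qquad\|x-\Phi(x)\|^2\le CF. \tag{4}$$

In Section A.1 only, constants may depend on the problem, $M$, $J$, $S$ and $\bar\eta$. They do not depend on the schedule.

#### A.1.1 Lemma 1

*If $x$ is within $r_0$ of $\chi(J)$ and $\tau$ is sufficiently small, then $\|x^+-x\|\le C\eta\tau$ and*

$$\mathbb E\Phi(x^+)-\Phi(x)=\frac\rho4\eta\gamma^2K\,b(K,\eta)\,V(\Phi(x))+O\big(\eta\tau^2(\tau+\sqrt F)\big), \tag{5}$$

$$\|\Phi(x^+)-\Phi(x)\|+|F^+-F|\le C\eta\tau(\tau+\sqrt F), \tag{6}$$

$$\mathbb EF^+\le F-c\eta\tau F+C\eta\tau^2. \tag{7}$$

**Proof** Gradients are bounded on the $2r_0$-neighbourhood, so all local iterates stay within $C\tau$ of $x$. Let $G_k=\nabla f(\cdot\,;z_k)$ be the gradient field used by one client at step $k$. Taylor expansion gives that client's displacement as

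$$-\gamma\sum_kG_k(x)+\gamma^2\sum_{l<k}\partial G_k(x)G_l(x)+O(\tau^3).$$

Given the client, distinct minibatches are independent. For $l<k$, we therefore have $\mathbb E[\partial G_kG_l]=\frac12\nabla\mathbb E_i\|\nabla f_i\|^2$. With $\Delta=x^+-x$,

$$\mathbb E\Delta=-\eta\tau\nabla f+\frac{\eta\gamma^2K(K-1)}4\nabla\mathbb E_i\|\nabla f_i\|^2+O(\eta\tau^3). \tag{8}$$

In the second moment, each client contributes $K$ equal-step pairs and $K(K-1)$ distinct-step pairs. Pairs from different sampled clients have mean $\nabla f\nabla f^\top$. Using Equation 1 at $\Phi(x)$, together with Equation 4,

$$\mathbb E\Delta\Delta^\top=\frac{\eta^2\gamma^2K(m+K-1)\rho}{M}H(\Phi(x))+O\big(\eta\tau^2(\tau+\sqrt F)\big). \tag{9}$$

We need two identities on $\Gamma$. Taking the trace in Equation 1 and differentiating tangentially gives

$$\partial\Phi\,\nabla\mathbb E_i\|\nabla f_i\|^2=\rho V.$$

Taking the Laplacian of $\partial\Phi\,\nabla f=0$, and using $\nabla f=0$ on $\Gamma$, gives

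$$\sum_{k,l}H_{kl}\,\partial_{kl}\Phi=-V/2.$$

Now expand $\Phi(x+\Delta)$ to second order and insert Equations 8 and 9. The term $\partial\Phi\,\nabla f$ vanishes exactly. Evaluating the other terms at $\Phi(x)$ costs $O(\eta\tau^2\sqrt F)$, and the two identities yield Equation 5.

By Equation 1, on $\Gamma$ every minibatch gradient of positive probability is orthogonal to $\ker H$. Hence $\partial\Phi(x)G_k(x)=O(\sqrt F)$, which gives the bound on $\Phi$ in Equation 6. The remaining bounds follow from $F^+=F+\langle\nabla f,\Delta\rangle+O(\|\Delta\|^2)$ and Equations 4 and 8. ∎

#### A.1.2 Proof of Theorem 1

We may assume $\varepsilon<r_0$. Stop the process at time $T$, or when it first leaves the $r_0$-neighbourhood of $\chi(J)$. For small $\bar\tau$, the stopped process stays in the $2r_0$-neighbourhood. Sums below run over the rounds before stopping.

Summing Equation 7, with $F_0=0$, gives $\mathbb E\sum_t\eta_t\tau_tF_t\le C$. Consequently

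$$\mathbb E\sum_t\eta_t\tau_t^2(F_t+\tau_t^2)\le C\bar\tau. \tag{10}$$

Equations 6 and 7 imply $\mathbb E(F^+)^2\le F^2+C\eta\tau^2(F+\tau^2)$. By optional stopping and Equation 10,

$$\Pr\big[\max_tF_t^2\ge\sqrt{\bar\tau}\big]\le C\sqrt{\bar\tau}.$$

By Equation 4, $\max_t\|x_t-\Phi(x_t)\|$ thus tends to zero in probability as $\bar\tau\to0$, uniformly over schedules.

Next, Equation 5 gives

$$\Phi(x_t)=x_0+\frac\rho4\sum_{l<t}(h_{l+1}-h_l)V(\Phi(x_l))+E_t,$$

where $E_t$ is a martingale plus the accumulated remainders. By Equations 6 and 10 and Doob's inequality, the martingale has expected maximum norm $O(\sqrt{\bar\tau})$. The remainders obey the same bound, by Cauchy–Schwarz, $S_T\le S$ and Equation 10.

Since $|h_{l+1}-h_l|\le C\eta_l\tau_l^2$, the sequence $\chi(h_t)$ satisfies the same recursion with total error $O(\bar\tau^2)$. The field $V$ is Lipschitz on compact subsets of $\Gamma$, and $\sum_l|h_{l+1}-h_l|\le C$. The discrete Grönwall inequality gives

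$$\mathbb E\max_t\|\Phi(x_t)-\chi(h_t)\|\le C\sqrt{\bar\tau}.$$

For small $\bar\tau$, the stopped process is therefore within $\varepsilon$ of $\chi(h_t)$ up to and including the stopping time, with probability at least $1-\varepsilon$. Since $\varepsilon<r_0$, on this event it is not stopped before $T$. ∎

### A.2 Theorem 2

The proof has two ingredients. Lemma 2 supplies well-spread null vectors of $A$. Lemma 3 shows that, along a null vector, all first-order changes in $\log\beta$ cancel and the remaining drift is governed by $b(K,\eta)$. Writing $\log\beta$ as a row-space term plus a moving offset is a device used for centralised SGD by Pesme et al. (2021) and Pillaud-Vivien et al. (2022). From here on, $c$, $C$ and implied constants are absolute.

#### A.2.1 Lemma 2

*Let $\mathcal W$ be the set of probability vectors supported on $\{j>d/2\}$ whose entries are at most $32/d$.*

*(a) If $n\le cd$, then with probability at least $1-e^{-cd}$, the set $A\mathcal W$ contains the Euclidean ball of radius $1/2$ about the origin.*

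*(b) If $n\ge Cs\log d$, then with probability at least $1-2e^{-cn}$ the following holds. For all $s$-sparse $\zeta^*$, all $\kappa\ge0$ and all $\zeta$ with $\|\zeta\|_1\le\|\zeta^*\|_1+\kappa$,*

$$\|\zeta-\zeta^*\|_1\le C\big(\kappa+\sqrt{s/n}\,\|\tilde A(\zeta-\zeta^*)\|_2\big).$$

**Proof** Part (b) is the standard robust recovery bound for Rademacher matrices (Foucart & Rauhut, 2013, Theorems 9.2, 6.13 and 4.20).

For (a), let $A_j$ be a column with $j>d/2$, and let $\nu$ be a unit vector. The variable $\langle A_j,\nu\rangle$ is symmetric, with second moment 1 and fourth moment at most 3. The Paley–Zygmund inequality gives $\Pr[\langle A_j,\nu\rangle\ge1/2]\ge3/32$.

Half-spaces have VC dimension $n+1$. Over these $d/2$ columns, the expected uniform deviation of their empirical frequencies is therefore at most $C\sqrt{n/d}$ (Vershynin, 2018, Section 8.3). By the bounded differences inequality, the deviation is at most $1/32$ with probability at least $1-e^{-cd}$.

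On this event, every unit $\nu$ has at least $d/32$ such columns with $\langle A_j,\nu\rangle\ge1/2$. The uniform distribution $w$ on them lies in $\mathcal W$ and has $\langle Aw,\nu\rangle\ge1/2$. The compact convex set $A\mathcal W$ thus has support function at least $1/2$ in every direction, so it contains the ball. ∎

#### A.2.2 Lemma 3

*Fix $A$. Suppose that $x$ has positive coordinates, $\eta\le1$ and $\mu:=\tau\Lambda\le c$. Then $x^+$ has positive coordinates, $\Lambda^+\le2\Lambda$, and*

$$\log\beta^+-\log\beta-q\in\operatorname{range}(A^\top) \tag{11}$$

*for a random vector $q$. There is a random $v\in[0,\mu]$, with $\mathbb Ev^2\le2\tau^2(1+R^2)$, such that*

$$|q_j|\le C\eta v^2,\qquad \mathbb Eq_j=\frac{\sigma_j^2\eta\gamma^2K\,b(K,\eta)}n+O\big(\eta\tau^2(R^2+\mu)\big), \tag{12}$$

$$|D^+-D|\le C\eta\Lambda v,\qquad\mathbb ED^+\le D-\eta\tau R^2+C\eta\tau\mu, \tag{13}$$

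$$|(R^+)^2-R^2|\le C\Lambda^2\mu,\qquad\mathbb E(R^+)^2\le R^2+C\eta\Lambda^2\mu^2. \tag{14}$$

**Proof** *Local trajectories.* Let $\beta^{(k)}$ be the predictor of a sampled client $i$ before its $k$-th step. That step multiplies the model coordinatewise by $1-\gamma g_k$. We compare $g_k$ with its value $g_k^0$ at the start of the round:

$$g_k=A^\top\big(p_k\odot(A(\beta^{(k)}-\beta^*)-\xi)\big),\qquad g_k^0=A^\top\big(p_k\odot(r-\xi)\big).$$

Put $v_i=\gamma\sum_k(1+\langle p_k,|r|\rangle)$. Since $1+\|r\|_\infty\le\Lambda$, we have $v_i\le\mu$. Jensen's inequality gives $\mathbb Ev_i^2\le2\tau^2(1+R^2)$. Also,

$$\gamma\sum_k|g_{kj}^0|\le\sigma_jv_i,\qquad|g_{kj}-g_{kj}^0|\le\sigma_j\|\beta^{(k)}-\beta\|_1 .$$

Take $\mu\le1/10$. We claim that $\|\beta^{(k)}-\beta\|_1\le5v_i\Lambda$ for all $k$. If this holds before step $k$, then $\gamma\sum_{l<k}|g_{lj}|\le\sigma_j(1+5\mu)v_i\le2\sigma_jv_i$. Hence $|\beta_j^{(k)}/\beta_j-1|\le e^{4v_i}-1\le5v_i$, which completes the induction. In particular,

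$$\gamma\sum_k|g_{kj}-g_{kj}^0|\le5\mu v_i. \tag{15}$$

*Aggregation.* Let $\operatorname{avg}$ denote the mean over the $M$ sampled clients, and set

$$v^2=\operatorname{avg}v_i^2,\quad u=\operatorname{avg}\gamma\sum_kg_k,\quad u^0=\operatorname{avg}\gamma\sum_kg_k^0,\quad\psi=\operatorname{avg}\gamma^2\sum_{l<k}g_k^0\odot g_l^0 .$$

Write $x^+=x\odot(1+\Delta)$, so that $\Delta_j=\eta\operatorname{avg}\big(\prod_k(1-\gamma g_{kj})-1\big)$. Then $|\Delta_j|\le3\eta v\le0.3$, which gives positivity and $\Lambda^+\le2\Lambda$. Expanding the product and using Equation 15,

$$\Delta_j=-\eta u_j+\eta\psi_j+O(\eta\mu v^2)=-\eta u_j^0+O(\eta\mu v). \tag{16}$$

Since $2\log(1+\Delta_j)=2\Delta_j-\Delta_j^2+O(|\Delta_j|^3)$, we obtain $\log\beta^+-\log\beta=-2\eta u+q$, with

$$q_j=2\eta\psi_j-\eta^2(u_j^0)^2+O(\eta\mu v^2).$$

The vector $u$ lies exactly in $\operatorname{range}(A^\top)$. This proves Equation 11 and the bound on $|q_j|$.

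*Mean of $q$.* The part of $g_{kj}^0$ that involves $r$ has second moment at most $R^2$, and is uncorrelated with all the parts that involve $\xi$. Up to $O(R^2)$, the expected product of two gradients $g^0$ in coordinate $j$ is therefore:

- $\sigma_j^2m/n$ for the same client and the same step;
- $\sigma_j^2/n$ for the same client and different steps;
- $0$ for different sampled clients.

It follows that

$$2\mathbb E\psi_j=\frac{\sigma_j^2\gamma^2K(K-1)}n+O(\tau^2R^2),\qquad\mathbb E(u_j^0)^2=\frac{\sigma_j^2\gamma^2K(m+K-1)}{nM}+O(\tau^2R^2).$$

These give Equation 12.

*The divergence $D$.* By Equation 16,

$$D^+-D=2\langle\beta-\beta^*,\Delta\rangle+O(\Lambda\|\Delta\|_\infty^2)=-2\eta\langle\beta-\beta^*,u\rangle+O(\eta\Lambda v^2).$$

Moreover,

$$|\langle\beta-\beta^*,g_k-g_k^0\rangle|=|\langle r,\,p_k\odot A(\beta^{(k)}-\beta)\rangle|\le5v_i\Lambda\langle p_k,|r|\rangle,$$

so $u$ may be replaced by $u^0$ within the same error. The quantity $\langle\beta-\beta^*,g_k^0\rangle=\langle r,p_k\odot(r-\xi)\rangle$ has mean $R^2$ and absolute value at most $\Lambda\langle p_k,|r|\rangle$. This gives the first bound in Equation 13, and

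$$\mathbb ED^+\le D-2\eta\tau R^2+C\eta\tau\mu(1+R^2).$$

The second bound follows because $\mu\le c$.

*The training error.* We have $r^+-r=A(\beta\odot(2\Delta+\Delta\odot\Delta))$, whose entries are $O(\eta\Lambda\mu)$. This gives the first bound in Equation 14. With $\bar g=A^\top r/n$, Equation 16 gives

$$(R^+)^2-R^2=-4\eta\langle\beta\odot\bar g,u^0\rangle+O(\eta\Lambda^2\mu^2).$$

Since $\mathbb Eu^0=\tau\bar g$, the first term has non-positive mean. ∎

#### A.2.3 Proof of Theorem 2

Fix $A$ satisfying Lemma 2(a). We use at most $s+1$ null vectors $\omega$ of $A$:

- For part (a), take $\omega=w$, where $w\in\mathcal W$ and $Aw=0$.
- For part (b) and each $j\in\operatorname{supp}\beta^*$, take $\omega=w-e_j$, where $w\in\mathcal W$ and $Aw=Ae_j$. Such a $w$ exists because $\|Ae_j\|_2=\sigma\sqrt n\le1/2$.

In each case $\|\omega\|_1\le2$ and $\sum_j\omega_j\sigma_j^2\ge3/4$. Fix one such $\omega$.

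Before $T_\theta$, Lemma 3 applies with $\mu\le\theta$. By Equation 11, one round changes $\langle\omega,\log\beta\rangle$ by exactly $\langle\omega,q\rangle$. By Equation 12, for an absolute constant $C_1$,

$$\mathbb E\langle\omega,q\rangle\ge\frac{3\delta}{4n}\eta\tau^2-C_1\eta\tau^2(R^2+\theta).$$

We cancel the negative $R^2$ term using the decrease in $D$. Put $C_2=C_1+1$ and

$$Z=\langle\omega,q\rangle-C_2\tau(D^+-D).$$

Equations 12 and 13, with $\theta\le c\delta/n$, give

$$\mathbb EZ\ge\frac\delta{2n}\eta\tau^2(1+R^2),\qquad|Z|\le C\eta\theta v\le\theta .$$

Since $e^{-a}\le1-a+a^2$ for $|a|\le1$,

$$\mathbb Ee^{-Z/\theta}\le1-\Big(\frac\delta{2n\theta}-C\Big)\eta\tau^2(1+R^2)\le\exp\Big(-\frac{\delta\eta\tau^2}{4n\theta}\Big). \tag{17}$$

Define

$$\Psi_t=\langle\omega,\log\beta_t\rangle-C_2\tau_tD_t-\frac{\delta S_t}{4n}.$$

As $\tau_t$ is non-increasing and $D\ge0$, we have $\Psi_{t+1}-\Psi_t\ge Z_t-\delta\eta_t\tau_t^2/(4n)$. By Equation 17, $\exp(-(\Psi_{t\wedge T_\theta}-\Psi_0)/\theta)$ is a non-negative supermartingale.

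By Ville's maximal inequality, with probability at least $1-e^{-1/(4\theta)}$ we have $\Psi_t\ge\Psi_0-1/4$ for all $t\le T_\theta$. Since $C_2\tau_0D_0\le C_2\theta\le1/4$, this implies

$$\langle\omega,\log\beta_t\rangle\ge\langle\omega,\log\beta_0\rangle-\frac12+\frac{\delta S_t}{4n}. \tag{18}$$

Take a union bound over the null vectors. For any $w\in\mathcal W$, the weighted AM–GM inequality gives

$$N:=\sum_{j>d/2}\beta_j^2\ge\frac d{32}\sum_jw_j\beta_j^2\ge\frac d{32}\exp\big(2\langle w,\log\beta\rangle\big). \tag{19}$$

For (a), we have $\langle\omega,\log\beta_0\rangle=\log\alpha$ and $\mathcal E\ge N$. Equations 18 and 19 give the claim, because $32e<100$.

For (b), we have $\langle\omega,\log\beta_0\rangle=0$ for every $\alpha$. The same two equations give $N\ge d\beta_j^2/100$ for each $j\in\operatorname{supp}\beta^*$. This support has at most $d/2$ elements, so $N\ge\frac1{50}\sum_{j\in\operatorname{supp}\beta^*}\beta_j^2$. Since $\sigma^2\le1/64$,

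$$\mathcal E\ge\sigma^2\sum_{j\in\operatorname{supp}\beta^*}\big((\beta_j-\beta_j^*)^2+\beta_j^2\big)\ge\frac{\sigma^2\|\beta^*\|_2^2}2=\frac12 .\qquad∎$$

### A.3 Corollary 1

The inequality $\log a\le a/2+\log2-1$ gives $D\ge\|\beta\|_1/2-\|\beta^*\|_1$. Therefore

$$\Lambda\le W:=1+2D+3\|\beta^*\|_1. \tag{20}$$

Before $T_\theta$, Equation 13 implies

$$\mathbb EW^+\le(1+C\eta\tau^2)W-2\eta\tau R^2. \tag{21}$$

Thus $e^{-CS_t}W_t$, stopped at $T_\theta$, is a non-negative supermartingale. With probability at least $1-\varepsilon$, we have $W_t\le e^{CS_\infty}W_0/\varepsilon$ for all $t\le T_\theta$. On this event $\tau_t\Lambda_t\le\tau_0W_t\le\theta$ for all $t\le T_\theta$, which forces $T_\theta=\infty$.

Summing Equation 21 shows that $\sum_{t<T_\theta}\eta_t\tau_tR_t^2$ has finite expectation. By Equation 14, the conditional mean increase of $R_t^2$ is at most $C\eta_t\tau_t^2\Lambda_t^4$, which is summable on the event above. A non-negative adapted process converges almost surely wherever such bounds are summable (Robbins & Siegmund, 1971). Hence $R_t^2$ converges on this event. If $\sum_t\eta_t\tau_t=\infty$, its limit must be zero. ∎

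### A.4 Theorem 3

Fix $A$ satisfying both parts of Lemma 2. "Polynomial" refers to the parameters listed in the theorem, which exclude $\gamma$. Both $\|\beta^*\|_1\le\sqrt d/\sigma$ and $D_0$ are polynomially bounded. Define

$$C_*=ed\alpha+\|\beta^*\|_1\big(\|\beta^*\|_1+|\log\alpha|+1\big)+1,\qquad L=\frac{CC_*}{\sigma\sqrt\varepsilon},\qquad P_1=Q+\frac{n(Q+L)}{\eta\delta}.$$

Since $m\le n$ and $\eta\le1$, we have $|b(K,\eta)|\le Kn$. One round therefore changes $h_t/n$ by at most $\gamma^2K_0^2$. From round $T_0$ onwards, each round decreases it by at least $\eta\gamma^2\delta/n$. For $\gamma\le1$ and $t\le T$, it follows that

$$h_t/n\le Q,\qquad|h_t|/n\le2K_0^2P_1,\qquad h_T/n\le-L. \tag{22}$$

#### A.4.1 Lemma 4

*Suppose that $\log\beta=\phi+A^\top\nu$, where $\langle\nu,r\rangle\le1$ and $|\phi_j-\log\alpha-a\sigma_j^2|\le1$ for all $j$.*

*(a) If $a\le Q$, then $\|\beta\|_1\le d\alpha e^{Q+2}+C_*+|a|\,\|\beta^*\|_1$.*

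*(b) If $a\le-L$, then $\sum_j\sigma_j^2(\beta_j-\beta_j^*)\le C_*/L$.*

**Proof** The function $G(\beta)=\sum_j\beta_j(\log\beta_j-1-\phi_j)$ is convex, with gradient $A^\top\nu$ at the given $\beta$. Hence

$$G(\beta)\le G(\beta^*)+\langle\nu,r\rangle\le C_*-ed\alpha-a\sum_j\sigma_j^2\beta_j^*. \tag{23}$$

We bound $G(\beta)$ from below using $y(\log y-1-k)\ge-e^k$, which holds for $y\ge0$ and real $k$. Taking $k=\phi_j+1$ gives $G(\beta)\ge\|\beta\|_1-d\alpha e^{Q+2}$ when $a\le Q$. Taking $k=\phi_j-a\sigma_j^2$ gives $G(\beta)\ge-ed\alpha-a\sum_j\sigma_j^2\beta_j$. Combining these two bounds with Equation 23 proves (a) and (b), respectively. ∎

#### A.4.2 Proof of Theorem 3

Let

$$\bar\Lambda=3+2D_0+d\alpha e^{Q+2}+C_*+(3+2K_0^2P_1)\|\beta^*\|_1 .$$

Let $T'$ be the minimum of $T$ and the first round with $\Lambda_t>\bar\Lambda$. If $\gamma K_0\bar\Lambda\le c$, then Lemma 3 applies before $T'$, and $\Lambda_t\le2\bar\Lambda$ for $t\le T'$.

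Below, $P$ denotes a polynomially bounded quantity that may change between lines. Put $\lambda=\sqrt{1+\log(dT/\varepsilon)}$, so that $\lambda\le P\gamma^{-1/8}$. Each requirement that "$\gamma$ is small" is then met by taking $\gamma\le1/P_2$, for a suitable polynomial $P_2\ge\bar\Lambda$.

*Concentration.* Before $T'$, the increments of $D$ and $R^2$ are at most $P\gamma$ in absolute value, and $|q_j|\le P\gamma^2$. Set all these increments to zero from $T'$ onwards. Apply the Azuma–Hoeffding inequality to their centred versions, with a union bound over the $d+2$ sequences and all subintervals of $[0,T]$.

By Equations 13 and 14, with probability at least $1-\varepsilon$, for all $0\le t\le t+\ell\le T'$,

$$D_{t+\ell}+\eta\gamma\sum_{l=t}^{t+\ell-1}R_l^2\le D_t+P(\gamma^2\ell+\lambda\gamma\sqrt\ell), \tag{24}$$

$$R_{t+\ell}^2\le R_t^2+P(\gamma^2\ell+\lambda\gamma\sqrt\ell). \tag{25}$$

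Since $\gamma^2T\le P$, Equation 24 gives

$$\sum_{l<T'}R_l^2\le P\lambda/\gamma. \tag{26}$$

By Equation 11, $\log\beta_t=\phi_t+A^\top\nu_t$ for some $\nu_t$, where $\phi_{t,j}=\log\alpha+\sum_{l<t}q_{l,j}$. On the same event, Equations 12 and 26 give, for $t\le T'$ and small $\gamma$,

$$\Big|\phi_{t,j}-\log\alpha-\frac{\sigma_j^2h_t}n\Big|\le P\Big(\gamma^2\sum_{l<T'}R_l^2+\gamma^3T+\lambda\gamma^2\sqrt T\Big)\le P\lambda\gamma\le1. \tag{27}$$

*The process is not stopped early.* Let $\ell_0=\lceil\gamma^{-3/2}\rceil$. For $t\le\min(\ell_0,T')$ and small $\gamma$, Equation 24 gives $D_t\le D_0+P\lambda\gamma^{1/4}\le D_0+1$. Then $\Lambda_t\le\bar\Lambda$ by Equation 20.

Now let $\ell_0<t\le T'$. By Equation 26, one of the preceding $\ell_0$ rounds has $R_l^2\le P\lambda\gamma^{1/2}$. Equation 25 then gives

$$R_t^2\le P\lambda\gamma^{1/4}. \tag{28}$$

If $\nu_t\ne0$, Lemma 2(a) provides a probability vector $w$ with $Aw=\nu_t/(2\|\nu_t\|_2)$. Using Equations 22 and 27,

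$$\tfrac12\|\nu_t\|_2=\langle w,\log\beta_t-\phi_t\rangle\le\log(2\bar\Lambda)+\|\phi_t\|_\infty\le P.$$

Hence $\langle\nu_t,r_t\rangle\le P\sqrt n\,R_t\le1$ for small $\gamma$. Lemma 4(a), with $a=h_t/n$, now gives $\Lambda_t\le\bar\Lambda$. We have shown that $\Lambda_t\le\bar\Lambda$ for every $t\le T'$, so $T'=T$.

*Test error.* For small $\gamma$ we have $T>\ell_0$, so Lemma 4(b) applies at round $T$. Put $\zeta_j=\sigma_j\beta_{T,j}$ and $\zeta^*=\sigma\beta^*$. Then

$$\sigma\|\zeta\|_1\le\sum_j\sigma_j^2\beta_{T,j}\le\sigma\|\zeta^*\|_1+C_*/L,\qquad\tilde A(\zeta-\zeta^*)=r_T.$$

Lemma 2(b), the choice of $L$ and Equation 28 give, for small $\gamma$,

$$\sqrt{\mathcal E(x_T)}=\|\zeta-\zeta^*\|_2\le C\Big(\frac{C_*}{\sigma L}+\sqrt s\,R_T\Big)\le\sqrt\varepsilon .$$

The total failure probability is at most $\varepsilon+e^{-cd}+2e^{-cn}\le\varepsilon+3e^{-cn}$. ∎
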